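# Embarrassingly Parallel GFlowNets without Catastrophic Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

Embarrassingly parallel GFlowNets approximate a posterior by multiplying models trained separately on each client's data. Their error bound requires every local model to be accurate on every trajectory, whereas training controls only an average error. We show that average accuracy is enough, provided the models are trained and combined differently. In *decoy aggregation*, each client discloses its data to a black-box learner in small steps, and at each step also trains on simulated alternatives. After one communication round, the server holds a reward whose normalization is close to the full posterior in expected total variation. The guarantee holds for every well-specified model with conditionally independent discrete responses. It needs no assumption on the overlap or shape of the local posteriors. With $N$ clients and local information $I\le\log|\mathcal X|$, each client trains $\tilde O(NI^2)$ models for fixed response length and target error. We prove that this is optimal up to logarithmic factors: every black-box protocol needs $\Omega(NI^2/\log(1/\varepsilon))$ training runs when the local error is $\varepsilon$. In particular, every rule based on one model per client can fail even when the local errors are exponentially small.

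## I. Introduction

Generative Flow Networks (GFlowNets; Bengio et al., 2021) learn to sample discrete compositional objects in proportion to a reward, such as an unnormalized posterior. When the data are large or held by several clients, repeated reward evaluations become the bottleneck. Embarrassingly parallel methods (Neiswanger et al., 2014; Scott et al., 2016) avoid it by running inference on each shard and combining the results once. The EP-GFlowNets of da Silva et al. (2024) bring this strategy to discrete spaces. Each client sends a GFlowNet, and the server learns to sample from their product.

The main obstacle to these methods is *catastrophic failure* (de Souza et al., 2022): a product of plausible local approximations may be far from the posterior. Da Silva et al. bound the global error under a uniform multiplicative bound on the local errors over all trajectories. Training on sampled trajectories gives no such bound. Moreover, the full posterior may occupy a region of exponentially small probability under each local posterior, so a change of measure does not close the gap.

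This leaves a basic question. *If each client can do approximate inference in the ordinary, average sense, can the full posterior be recovered in one round, and at what cost?*

We answer both parts for well-specified models. The difficulty is that a learned posterior divided by the prior is not a normalized likelihood. If a learner overrates a few states, it may do so at every client, and these errors multiply. We replace that ratio by the probability of picking the real data out of a list of simulated decoys. This probability is normalized at every state, including states that training never visited. A short list can only convey a little information, so we split the data into a small number of weakly informative steps.

Our **contributions** are:

1. We give a one-round, black-box reduction from distributed Bayesian inference to local approximate inference (Theorem III.1). The number of local runs and the inverse of the required accuracy are polynomial in $N$, $\log|\mathcal X|$ and the length of one response. They are polylogarithmic in the size of the dataset.
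2. We construct a model-independent schedule that discloses a dataset in few steps, each of which is unlikely to raise the posterior probability of the true state by a large factor (Lemma III.6).
3. We prove a lower bound on the number of local runs that matches our dependence on the number of clients and on the local information, up to logarithms (Theorem IV.1). It allows unlimited computation and $\sqrt{|\mathcal X|}$ extra bits of communication.

## II. Preliminaries

**Notation.** We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le h$, that $h^2\le 2\,\mathrm{TV}$, and that $h^2$ is at most the KL divergence in either direction. Logarithms are natural. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the parameters $N,m,\ell,I,1/\delta$ introduced below.

**Bayesian model.** A state $x^\star$ is drawn from a positive prior $p$ on a finite set $\mathcal X$. Client $n\in\{1,\dots,N\}$ holds covariates $u_n$ and responses $y_{n,1},\dots,y_{n,m}\in\{0,1\}^\ell$. The covariates $u=(u_1,\dots,u_N)$ are independent of $x^\star$ and otherwise arbitrary. Given $(x^\star,u)$, all responses are independent, with
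$$y_{n,j}\sim f_{n,j}(\cdot\mid x^\star,u_n).$$
We place no restriction on the laws $f_{n,j}$. Unequal dataset sizes are handled by padding.

Let $\pi$ be the posterior given all the data. Let $\pi_n$ be the posterior given the data of client $n$, under the same prior $p$. The *local information* is any number $I\ge0$ such that
$$\mathbb E\left[\frac{\pi_n(x^\star)}{p(x^\star)}\right]\le e^{I}\qquad\text{for all }n. \tag{1}$$
This is a Rényi version of mutual information. One may always take $I=\log|\mathcal X|$, because the left side equals $\sum_x\mathbb E[\pi_n(x)^2]/p(x)\le\sum_x\mathbb E[\pi_n(x)]/p(x)=|\mathcal X|$.

**Local learners.** A *view* of a client's data is obtained by passing each response independently through a channel $c_j$ with finitely many outputs. For example, a channel may hide some bits and add noise to others. The outputs $o_j$ define the *evidence* $\psi_j(\cdot)=c_j(o_j\mid\cdot)$. The posterior given the view is
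$$\pi_\psi(x)\propto p(x)\prod_{j=1}^m\sum_y f_{n,j}(y\mid x,u_n)\,\psi_j(y).$$

A *learner* is a possibly randomized map from $(u_n,\psi)$ to a distribution $q$ on $\mathcal X$ that can be sampled and evaluated. It may return any distribution on impossible evidence. The learner is **$\varepsilon$-accurate** if, for every client and every fixed choice of channels,
$$\mathbb E\,h^2(q,\pi_\psi)\le\varepsilon^2. \tag{2}$$
The expectation covers the data, the channel noise and the training randomness. An accurate learner may therefore drop light modes, invent others, and fail outright on a small fraction of datasets.

**Generative flow networks.** A GFlowNet builds $x$ along a trajectory $\tau$ in a directed acyclic graph using a forward policy $p_F$. Fix a backward policy $p_B$ common to all clients. Replace $\mathcal X$ by the set of complete trajectories, and the prior by $p(x)p_B(\tau\mid x)$. This leaves (1) unchanged and turns each posterior into $\pi_\psi(x)p_B(\tau\mid x)$. The distribution $q(\tau)=p_F(\tau)$ can be sampled and evaluated, and (2) follows from
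$$\mathbb E\,\mathcal D_{KL}\big[p_F\,\|\,\pi_\psi\,p_B\big]\le\varepsilon^2 .$$
This is the divergence whose gradient is followed by on-policy trajectory balance and contrastive balance training (Malkin et al., 2023; da Silva et al., 2024). Bounds in total variation pass from trajectories to terminal states, so we keep the notation $\mathcal X$ throughout.

**Problem statement.** Each client may simulate from its own model, call an $\varepsilon$-accurate learner, and send one message. The server can evaluate the prior and the models it receives. It must form a reward whose normalization $\hat\pi$ satisfies $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\le\delta$. We measure cost by the number of calls to the learner per client.

## III. Method

Section III.1 presents the protocol and its guarantee. Section III.2 states the three facts behind the guarantee. All remaining proofs are in Appendix A.

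### III.1. Decoy aggregation

Fix an integer $k\ge2$, and set $L=I+3\log k$ and $r=\lceil18\log(mk)\rceil$.

**Disclosure schedule.** A client treats the $\ell$ bit positions of its responses in order. For each position, it makes $r$ independent *passes*. In a pass, it copies that bit from each of its $m$ responses and flips each copy independently with probability $1/3$. It then discloses the copies in blocks, following a fresh uniformly random order. When $t$ copies have been disclosed in the pass, the next block has size
$$s(t)=\max\left\{1,\left\lfloor\frac{\min(t,m-t)}{18L}\right\rfloor\right\}. \tag{3}$$
After the $r$ passes, it discloses the exact bit of all $m$ responses at once.

We call each disclosure a *stage*, and denote the disclosed pieces by $z_1,\dots,z_T$. Given the random orders, each prefix $z_{\le i}$ is a view. Let $f_i(\cdot\mid x)$ be the conditional law of $z_i$ given $x^\star=x$, the covariates, the orders and $z_{<i}$. If $x$ is incompatible with $z_{<i}$, take this law to be uniform. The disclosures are internal to the client.

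**Algorithm 1 (Decoy aggregation).**

*Each client* sets $q_0=p$ and does the following for $i=1,\dots,T$.

1. Set $z_i^1=z_i$. Independently for $j=2,\dots,k$, draw $x\sim q_{i-1}$ and then a decoy $z_i^j\sim f_i(\cdot\mid x)$.
2. For $j=1,\dots,k$, run the learner with fresh randomness on the view $(z_{<i},z_i^j)$, obtaining $q_i^j$.
3. Set $q_i=q_i^1$.

The client then sends its $kT$ models.

*The server* forms the reward
$$\hat R(x)=p(x)\prod_{n=1}^N\prod_{i=1}^T\frac{q^1_{n,i}(x)}{\sum_{j=1}^k q^j_{n,i}(x)}, \tag{4}$$
where $0/0$ is read as $1/k$. Its target is $\hat\pi\propto\hat R$, with $\hat\pi=p$ if $\hat R\equiv0$.

For an exact learner and many decoys, the denominator at stage $i$ is close to $k\,q_{n,i-1}(x)$. The product then telescopes to the usual target $p\prod_n(\pi_n/p)$. Unlike that target, (4) is stable when the learner is inexact.

**Theorem III.1 (Aggregation without catastrophic failures).** *For every model of Section II and every $\varepsilon$-accurate learner, Algorithm 1 has*
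$$T=O\big(\ell\,(I+\log k)\log(2m)\log(mk)\big)$$
*stages and satisfies*
$$\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\le45\sqrt{NT\left(\varepsilon^2+\frac3k\right)}. \tag{5}$$

Since $T$ is polylogarithmic in $k$, there is a $k=\tilde O(N\ell I/\delta^2)$ with $k\ge8100NT/\delta^2$ whenever $I\ge 1$. Substituting it into (5) gives the cost of a prescribed error.

**Corollary III.2 (Polynomial reduction).** *Let $I\ge1$ and $\delta\in(0,1)$. Algorithm 1 can be run with $T=\tilde O(\ell I)$ stages and*
$$\tilde O\big(N\ell^2I^2/\delta^2\big)$$
*calls to the learner per client so that $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\le\delta$ whenever $\varepsilon\le\delta/(90\sqrt{NT})$.*

The bound involves no overlap between local posteriors and no bound on likelihood ratios. The clients' errors may be systematic and shared. The proof uses (2) only for the runs on real data. For the decoy runs, it only matters that the same learner is used.

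**Remark III.3 (The server's GFlowNet).** With positive local policies, the server can train with the contrastive balance loss of da Silva et al. (2024) applied to the trajectory reward (4):
$$\mathcal L(\tau,\tau')=\left(\log\frac{p_F(\tau)}{p_F(\tau')}-\log\frac{\hat R(\tau)}{\hat R(\tau')}\right)^2 .$$
This needs no access to data or likelihoods. The loss vanishes on all pairs exactly when $p_F=\hat\pi$, which may require a history-dependent policy. Any remaining error $\mathrm{TV}(p_F,\hat\pi)$ adds to (5).

**Bayesian phylogenetic inference.** For rooted topologies on $d$ taxa with fixed branch lengths, a site has $\ell=2d$ bits and $I=O(d\log d)$. Our evidence factorizes over the leaves, so the algorithm of Felsenstein (1981) computes the local rewards and the laws $f_i$. Thus $\tilde O(Nd^4/\delta^2)$ local models suffice, however multimodal the posterior is. Their number is polylogarithmic in the length of the alignment.

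### III.2. Contrastive likelihoods

The *record* of a stage consists of its $k$ pairs $(z_i^j,q_i^j)$, with the real pair moved to a uniformly random position $J$, together with $J$. The *transcript* consists of the covariates, the random orders and all $NT$ records. Let $\mathbb P$ be the joint law of $x^\star$ and the transcript.

We define a second law $\hat{\mathbb P}$, under which $x^\star$, the covariates and the orders are drawn as before. At each stage, *all* $k$ candidates are simulated as decoys, and the learner is run on each. An index $J$ is then selected with probability
$$q_i^J(x^\star)\Big/\sum_jq_i^j(x^\star),$$
and that candidate is treated as real from then on.

**Lemma III.4 (Exact normalization).** *For any learner, the posterior of $x^\star$ given the transcript is $\pi$ under $\mathbb P$ and $\hat\pi$ under $\hat{\mathbb P}$. Consequently, $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\le2\,\mathrm{TV}(\mathbb P,\hat{\mathbb P})$.*

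The server therefore performs exact inference in a surrogate model. We compare the two models one stage at a time, and never have to bound the normalizing constant of a product. For a fixed client, let $\nu_i$ be the true posterior after stage $i$, with $\nu_0=p$, and put
$$W_i=\nu_i(x^\star)/\nu_{i-1}(x^\star).$$

**Lemma III.5 (Error of one stage).** *Let $h_i$ be the Hellinger distance between the conditional laws of the client's $i$-th record under $\mathbb P$ and $\hat{\mathbb P}$, given $x^\star$ and the past. For an $\varepsilon$-accurate learner,*
$$\mathbb E\,h_i^2\le20\,\varepsilon^2+10\,\mathbb E\,\frac{W_i}{W_i+k}.$$

It remains to keep $W_i$ moderate while using few stages. The noise in the schedule limits the effect of any single response. The blocks can grow because the posterior soon concentrates on states that predict the remaining responses about as well as $x^\star$ does.

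**Lemma III.6 (Disclosure in small steps).** *The schedule has $T=O(\ell rL\log(2m))$ stages. In every model satisfying (1), each stage satisfies*
$$\mathbb E\,\frac{W_i}{W_i+k}\le\frac6k .$$

## IV. Lower bound

Algorithm 1 trains many models where EP-GFlowNets train one. We now show that this cost is necessary.

**Task description.** A *black-box protocol with $Q$ runs and $B$ side bits* operates as follows.

1. A string $a\in\{0,1\}^B$ is chosen by an arbitrary randomized rule that sees the data of all clients and knows the learner.
2. The string and the shared randomness specify $Q$ evidence tuples $\psi$ for each client, and the learner is run on each.
3. The server receives $a$, the shared randomness and the $NQ$ resulting distributions. It outputs a distribution $\hat\pi$.

The server knows the statistical model. It is not told the realized covariates or which learner was used. Computation is unrestricted. For deterministic learners this definition covers adaptive calls, since the rule choosing $a$ can anticipate their answers.

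**Theorem IV.1 (Cost of reliable aggregation).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $I\ge3$ and $e^{-cNI}\le\varepsilon\le1/2$, and let $K\ge e^{CNI}$ be an integer. There is a model with $|\mathcal X|=K$, a uniform prior, $\ell=1$, $m=\lceil CNI^2/\varepsilon^4\rceil$ and local information $I$, in which every black-box protocol with $\lfloor\sqrt K\rfloor$ side bits and*
$$Q\le\frac{c\,NI^2}{\log(1/\varepsilon)}$$
*runs has $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\ge0.9$ for some deterministic $\varepsilon$-accurate learner.*

The model is logistic regression with one relevant feature among $K$. The learner slightly rescales the features in a small hidden set. This is almost invisible locally, but the effect compounds across clients. Detecting it amounts to estimating a variance, and each run supplies only one more sample for that estimate.

**Results.** Take $\varepsilon=e^{-cNI}$ with $NI$ large. The theorem then excludes every protocol with $Q\le I$. In particular, no function of one model per client is reliable under average-case accuracy, even at exponentially small error. This includes the product targeted by aggregating balance.

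At polynomial accuracy, the two bounds meet.

**Corollary IV.2 (Optimal number of runs).** *Let $N\ge2$ and $I\ge3$, with $NI$ sufficiently large. Let $\ell=1$, $\varepsilon=1/(NI)$, and $m,K$ be as in Theorem IV.1. In the worst case over models and $\varepsilon$-accurate learners, the number of runs per client needed for expected error $0.1$ with $\lfloor\sqrt K\rfloor$ side bits is $\tilde\Theta(NI^2)$.*

Indeed, $m$ is polynomial in $NI$, so $\sqrt{NT}=\tilde O(\sqrt{NI})$ and Corollary III.2 applies. The evidence used by Algorithm 1 can be described by $\mathrm{poly}(NI)\le\sqrt K$ bits, so it is a black-box protocol. The lower bound is Theorem IV.1. For two clients one may take $\log K=\Theta(I)$, and the cost is then $\tilde\Theta(\log^2|\mathcal X|)$.

## V. Conclusions

In well-specified models, one-round distributed inference reduces to ordinary local approximate inference. Catastrophic failure cannot be ruled out with one black-box model per client. It can be ruled out with $\tilde\Theta(NI^2)$ of them, for fixed response length and target error.

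The guarantee averages over data generated by the model, so it does not cover arbitrary multi-objective rewards or misspecified data. It requires a learner that is accurate on partial views. Like the analysis of EP-GFlowNets, it concerns the server's target and does not bound the time needed to fit that target. The constants are large, and we make no empirical claims. The optimal dependence on $\ell$ and $\delta$, and the largest tolerable $\varepsilon$, remain open.

## A. Proofs

In A.1–A.4, expectations are under $\mathbb P$. We list the records client by client, after $x^\star$, the covariates and the orders.

### A.1. Proof of Lemma III.4

Under $\mathbb P$, the transcript is generated from the data and independent randomness. It also determines the data, since every bit is eventually disclosed. Hence the posterior is $\pi$.

Under $\hat{\mathbb P}$, the law of the $k$ candidate pairs given the past does not depend on $x^\star$. The only factors of the likelihood that depend on $x^\star$ are the selection probabilities, and these are the factors of (4). Hence the posterior is $\hat\pi$. Transcripts with $\hat R\equiv0$ are $\hat{\mathbb P}$-null.

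Let $M$ and $\hat M$ be the two laws of the transcript. Then
$$\mathbb E\,\mathrm{TV}(\pi,\hat\pi)=\mathrm{TV}(M\otimes\pi,M\otimes\hat\pi)\le\mathrm{TV}(\mathbb P,\hat{\mathbb P})+\mathrm{TV}(\hat M,M)\le2\,\mathrm{TV}(\mathbb P,\hat{\mathbb P}).\qquad\square$$

### A.2. Proof of Lemma III.5

Both conditional laws depend only on $x^\star$ and on the client's own history, which consists of its covariates, orders and earlier records. Condition on that history. Then $x=x^\star$ has law $\nu=\nu_{i-1}$, because earlier decoys and models were generated from $z_{<i}$, the covariates, the orders and independent randomness.

Write $f=f_i$. Let $A(dq\mid z)$ be the law of the learner's output on $(z_{<i},z)$, and let $\nu^z$ be the posterior after the piece $z$. Define
$$\mu(z)=\sum_x\nu(x)f(z\mid x),\qquad\hat\mu(z)=\sum_xq_{i-1}(x)f(z\mid x).$$
A decoy pair has law $\kappa=\hat\mu(z)A(dq\mid z)$. Consider two laws for $(x,z,q)$:
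$$\Gamma=\nu(x)f(z\mid x)A(dq\mid z)=\mu(z)A(dq\mid z)\nu^z(x),\qquad\hat\Gamma=\hat\mu(z)A(dq\mid z)q(x).$$
The true state and the real pair have law $\Gamma$. Put $\eta=h(\Gamma,\hat\Gamma)$ and $\epsilon_i^2=\mathbb E_\Gamma h^2(q,\nu^z)$. The triangle inequality through $\mu(z)A(dq\mid z)q(x)$, followed by data processing, gives
$$\eta\le\epsilon_i+h(\mu,\hat\mu)\le\epsilon_i+h(\nu,q_{i-1}). \tag{6}$$
Let $\alpha^2=\hat\mu(z)q(x)/(\nu(x)f(z\mid x))$ with $\alpha\ge0$. This is the density of the absolutely continuous part of $\hat\Gamma$ with respect to $\Gamma$. Thus
$$\mathbb E_\Gamma\alpha=1-\eta^2/2,\qquad\mathbb E_\Gamma\alpha^2\le1,\qquad\mathbb E_\Gamma(\alpha-1)^2\le\eta^2. \tag{7}$$

**The likelihood ratio.** Given $x$, the two laws of the record are
$$\frac1kf(z^J\mid x)A(dq^J\mid z^J)\prod_{j\ne J}\kappa(z^j,dq^j)\quad\text{and}\quad\frac{q^J(x)}{\sum_jq^j(x)}\prod_j\kappa(z^j,dq^j).$$
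Let $Z$ be the density of the absolutely continuous part of the second with respect to the first. Averaging $h_i^2$ over $x$ gives $2(1-\mathbb E\sqrt Z)$.

Write $(z,q)$ for the real pair and $\bar q=\frac1k\sum_jq^j$. When $\alpha>0$, we have $Z=\alpha^2\nu(x)/\bar q(x)$. The decoys are independent of $(x,z,q)$. So, with $\zeta(x)=\int q'(x)\,d\kappa(z',q')$,
$$\mathbb E[\bar q(x)\mid x,z,q]\le\zeta(x)+q(x)/k .$$
Set $\beta=\zeta(x)/\nu(x)$, $\gamma=q(x)/(k\nu(x))$ and $t=\sqrt{\beta+\gamma}$. Since $\zeta$ is a distribution, $\mathbb E_\Gamma\beta\le1$. Jensen's inequality over the decoys gives $\mathbb E\sqrt Z\ge\mathbb E_\Gamma[\alpha/t]$, where $\alpha/t=0$ if $\alpha=0$.

**A pointwise bound.** We have $\alpha/t\ge2\sqrt\alpha-\min(t,2\sqrt\alpha)$ by the AM–GM inequality and nonnegativity. Also,
$$t\le\frac{1+\beta+\gamma}2,\qquad3\alpha-\alpha^2\le2\sqrt\alpha\le3+\frac{(\alpha-1)^2}4 .$$
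The lower bound on $2\sqrt\alpha$ is the inequality $\sqrt\alpha(\sqrt\alpha-1)^2(\sqrt\alpha+2)\ge0$. The upper bound follows from $2\sqrt\alpha\le1+\alpha$ and $(\alpha-3)^2\ge0$. Therefore
$$\frac\alpha t\ge3\alpha-\alpha^2-\frac{1+\beta}2-\frac{(\alpha-1)^2}4-\min\left(\frac\gamma2,3\right).$$
Taking expectations and using (7),
$$1-\mathbb E\sqrt Z\le\tfrac74\eta^2+\mathbb E_\Gamma\min(\gamma/2,3). \tag{8}$$

If $q(x)>4\nu^z(x)$, then $\nu^z(x)\le(\sqrt{q(x)}-\sqrt{\nu^z(x)})^2$. This event therefore has $\Gamma$-probability at most $\epsilon_i^2$. Outside it, $\gamma\le4W_i/k$. Since $\min(2w,3)\le5w/(1+w)$ for $w\ge0$,
$$\mathbb E_\Gamma\min(\gamma/2,3)\le3\epsilon_i^2+5\,\mathbb E_\Gamma\frac{W_i}{W_i+k}.$$
Finally, average over the history. By (2) and (6), $\mathbb E\epsilon_i^2\le\varepsilon^2$ and $\mathbb E\eta^2\le4\varepsilon^2$. Doubling (8) proves the lemma. $\square$

### A.3. Proof of Lemma III.6

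**Number of stages.** By (3), $s(t)\ge\min(t,m-t)/(36L)$. After the first block of a pass, $t$ grows by a factor of at least $1+1/(36L)$ per block until it exceeds $m/2$. From then on, $m-t$ is multiplied by at most $1-1/(36L)$ per block. A pass thus has $O(L\log(2m))$ stages, which gives the bound on $T$.

Fix a stage, and write $W=W_i$.

**Exact stages.** Let $\hat z$ be the vector of majority votes of the $r$ noisy copies. Hoeffding's inequality gives $\mathbb P(z_i\ne\hat z)\le me^{-r/18}\le1/k$. Let $\mu$ be the predictive law of $z_i$, so that $W\le1/\mu(z_i)$. Since $\mathbb E[1-\mu(\hat z)]\le1/k$, we have $\mathbb P(\mu(\hat z)<1/2)\le2/k$. Hence $W\le2$ outside an event of probability $3/k$, and $\mathbb E[W/(W+k)]\le5/k$.

**Noisy stages.** Let $\mathcal G$ consist of the client's covariates and the orders and pieces preceding the current pass. Let $\nu$ be the posterior given $\mathcal G$. Given $\mathcal G$ and $x^\star=x$, the copies $\xi_1,\dots,\xi_m$ of this pass are independent Bernoulli variables with means $a_j(x)\in[1/3,2/3]$. If the block has size one, then $W\le2$ and we are done. Otherwise its size $s$ satisfies
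$$18Ls\le\min(t,m-t).$$

Let $\mathcal A$ be the set of $t$ indices already disclosed in the pass, and put $\mathcal F=(\mathcal G,\mathcal A,\xi_{\mathcal A})$. The posterior given $\mathcal F$ is $\nu_{i-1}$. The next block $\mathcal B$ is a uniform $s$-subset of the remaining indices. Given $\mathcal F$, draw $x'\sim\nu_{i-1}$ independently of everything else, and set
$$\rho=\frac{f_i(\xi_{\mathcal B}\mid x^\star)}{f_i(\xi_{\mathcal B}\mid x')}.$$
The average of $1/\rho$ over $x'$ is $1/W$. By convexity of $w\mapsto1/(1+kw)$,
$$\mathbb E\frac W{W+k}\le\mathbb E\frac\rho{\rho+k}. \tag{9}$$

For states $x,x'$ in the support of $\nu$, write $\Delta_j=a_j(x)-a_j(x')$ and $D=\frac1m\sum_j\Delta_j^2$. Call the pair *far* if $tD>2L$, and *near* otherwise. This classification depends only on $\mathcal G$. We will use Maclaurin's inequality: for nonnegative numbers with average $\bar b$, the expected product over a uniform subset of size $d$ is at most $\bar b^{\,d}$.

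*Far pairs are rare.* Put $\Lambda=\nu_{i-1}/\nu$. Since $\nu_{i-1}(x)=\mathbb E[\pi_n(x)\mid\mathcal F]$, Jensen's inequality and (1) give
$$\mathbb E\frac{\nu_{i-1}(x^\star)}{p(x^\star)}=\sum_x\frac{\mathbb E\,\nu_{i-1}(x)^2}{p(x)}\le e^I .$$
Also $\mathbb E[p(x^\star)/\nu(x^\star)]\le1$. By Cauchy–Schwarz, $\mathbb E\sqrt{\Lambda(x^\star)}\le e^{I/2}$. With $\Lambda_0=k^2e^I$, Markov's inequality yields $\mathbb P(\Lambda(x^\star)>\Lambda_0)\le1/k$. The same holds for $x'$, which has the same law as $x^\star$ given $\mathcal F$.

By Bayes' rule, $\Lambda(x)$ is the likelihood of $\xi_{\mathcal A}$ under $x$ divided by its predictive probability. For fixed $x,x'$, it follows that $\mathbb E[\sqrt{\Lambda(x)\Lambda(x')}\mid\mathcal G,\mathcal A]$ is a product of Bernoulli Hellinger affinities. Each is at most $1-\Delta_j^2/2$, since $\mathrm{TV}\le h$. Averaging over $\mathcal A$,
$$\mathbb E\big[\sqrt{\Lambda(x)\Lambda(x')}\mid\mathcal G\big]\le(1-D/2)^t\le e^{-tD/2}.$$
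If both values of $\Lambda$ are at most $\Lambda_0$, then $\Lambda(x)\Lambda(x')\le\Lambda_0\sqrt{\Lambda(x)\Lambda(x')}$. Therefore
$$\mathbb P\big((x^\star,x')\text{ far}\big)\le\frac2k+\Lambda_0\,\mathbb E\sum_{(x,x')\text{ far}}\nu(x)\nu(x')\sqrt{\Lambda(x)\Lambda(x')}\le\frac2k+\Lambda_0e^{-L}=\frac3k .$$

*Near pairs give small ratios.* The $\chi^2$ divergence between the two Bernoulli laws at index $j$ is at most $\frac92\Delta_j^2$. For a near pair, averaging over $\xi_{\mathcal B}$ and then over $\mathcal B$ gives
$$\mathbb E[\rho\mid\mathcal F,x^\star,x']\le\left(1+\frac{9mD}{2(m-t)}\right)^s\le\exp\left(\frac{9Lsm}{t(m-t)}\right)\le\exp\left(\frac{18Ls}{\min(t,m-t)}\right)\le e .$$
Thus (9) is at most $3/k+e/k\le6/k$. $\square$

### A.4. Proof of Theorem III.1

We need a sequential comparison bound. It is a variant of the Hellinger subadditivity of Jayram (2009), and we include a proof.

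**Lemma A.1.** *Let $P$ and $\hat P$ be laws of a sequence $(\omega_0,\dots,\omega_M)$ that agree on $\omega_0$. Let $h_i$ be the Hellinger distance between their kernels for $\omega_i$ given the past, and let $S=\sum_i\mathbb E_Ph_i^2$. Then $\mathrm{TV}(P,\hat P)\le5\sqrt S$.*

*Proof.* Let $Z_i$ be the density of the absolutely continuous part of the $i$-th kernel of $\hat P$ with respect to that of $P$. Put $Y_i=\prod_{j\le i}\sqrt{Z_j}$. As measures, $\hat P\ge Y_M^2P$, so $\mathrm{TV}(P,\hat P)\le\mathbb E_P(1-Y_M^2)_+$.

Let $\sigma$ be the first index with $Y_\sigma>2$, or $M$ if there is none. In both cases $(1-Y_M^2)_+\le2|Y_\sigma-1|$. Now
$$Y_\sigma-1=\sum_{i\le\sigma}Y_{i-1}(\sqrt{Z_i}-1),$$
and $Y_{i-1}\le2$ in this sum. Given the past, $\sqrt{Z_i}-1$ has mean $-h_i^2/2$ and second moment at most $h_i^2$. The martingale part of the sum thus has second moment at most $4S$. Its predictable part has mean absolute value at most $S$. Hence $\mathrm{TV}(P,\hat P)\le4\sqrt S+2S$. This proves the claim for $S\le1/4$, and the claim is trivial otherwise. $\square$

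Apply Lemma A.1 to the $NT$ records, with $\omega_0$ consisting of $x^\star$, the covariates and the orders. Lemmas III.5 and III.6 give $S\le20NT(\varepsilon^2+3/k)$. By Lemma III.4, $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\le10\sqrt S$. Since $10\sqrt{20}<45$, this proves (5). The bound on $T$ is in Lemma III.6. $\square$

### A.5. Proof of Theorem IV.1

**Parameters.** Set
$$v=I-\log4,\quad s=\sqrt{v/m},\quad\lambda=5000\log(1/\varepsilon),\quad\gamma=\frac{2\lambda}{Nv},\quad\sigma=e^{-3\lambda/4}.$$
Then $I/2\le v\le I$ and $\lambda\ge3200$. For $c$ small enough, the hypotheses imply
$$\gamma\le\frac1{64},\qquad Q+1\le\frac{Nv^2}{64\lambda}. \tag{10}$$
We take $C$ large enough for the estimates below, and in particular $s\le1$.

**The model.** The covariates are independent vectors $G_n(x)\sim\mathcal N(0,\mathrm{Id}_m)$, one for each client and state. Responses take values $b\in\{-1,1\}$, with
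$$f_{n,j}(b\mid x,u_n)=\tfrac12\big(1+b\tanh(sG_{n,j}(x))\big).$$
Evidence is summarized by the vector $\omega\in[-1,1]^m$ with entries $\omega_j=(\psi_j(1)-\psi_j(-1))/(\psi_j(1)+\psi_j(-1))$. For $\omega\in[-1,1]^d$ and $g\in\mathbb R^d$, define
$$w_\omega(g)=\prod_j\big(1+\omega_j\tanh(sg_j)\big),\qquad\tilde w_\omega(g)=\exp\big(s\langle\omega,g\rangle-s^2\|\omega\|^2/2\big).$$
The posterior given evidence $\omega$ is proportional to $w_\omega(G_n(x))$.

Both functions are probability densities with respect to the standard Gaussian law. For $G$ standard Gaussian and an absolute constant $C_1$,
$$\mathbb E\,w_\omega(G)^2\le e^{s^2d},\qquad\mathbb E\,|w_\omega(G)-\tilde w_\omega(G)|\le C_1s^2\sqrt d. \tag{11}$$
The first bound follows from $|\tanh t|\le|t|$ and symmetry. For the second, take $d=1$. Taylor expansion gives $|w_\omega-\tilde w_\omega|=O(s^2(1+g^2)e^{|g|})$, while $1/\tilde w_\omega\le e^{|g|+1/2}$. The squared Hellinger distance is therefore at most $\mathbb E[(w_\omega-\tilde w_\omega)^2/\tilde w_\omega]=O(s^4)$. Subadditivity of $h^2$ over products and $\mathrm{TV}\le h$ give the general case. By our choice of $m$, the second bound in (11) is at most $\varepsilon^2/100$ for all $d\le Nm$.

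Let $\mathbb P_0$ be the law under which the responses are uniform and independent of the covariates. For any fixed view, the true law of the client's covariates and channel outputs has density $\frac1K\sum_xw_\omega(G_n(x))$ with respect to $\mathbb P_0$. The same formula holds for the pooled data, with the vectors concatenated over clients.

**Local information.** Write $w_x=w_{y_n}(G_n(x))$. The left side of (1) equals $\mathbb E_0[\sum_xw_x^2/\sum_xw_x]$. The event $\sum_xw_x\ge K/2$ contributes at most $2e^v$, by (11). Its complement has probability at most $4e^v/K$ by Chebyshev's inequality, and there the ratio is at most $\sum_xw_x<K/2$. The total is at most $4e^v=e^I$.

**The learners.** For $S\subseteq\mathcal X$, put $\tilde G_n(x)=\sqrt{1+\gamma}\,G_n(x)$ if $x\in S$, and $\tilde G_n(x)=G_n(x)$ otherwise. On evidence $\omega$, the learner indexed by $S$ returns
$$q(x)\propto\tilde w_\omega(\tilde G_n(x)).$$

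We claim that it is $\varepsilon$-accurate whenever $|S|\le100\sigma K$. For positive vectors $w,\tilde w$, the normalized vectors are within $2\|w-\tilde w\|_1/\|w\|_1$ in $L_1$. Changing measure to $\mathbb P_0$ cancels this denominator, so
$$\mathbb E\,h^2(q,\pi_\psi)\le\mathbb E\|q-\pi_\psi\|_1\le\frac2K\sum_x\mathbb E_0\big|w_\omega(G_n(x))-\tilde w_\omega(\tilde G_n(x))\big| .$$
Under $\mathbb P_0$, $\omega$ is independent of the covariates. A term with $x\notin S$ is at most $\varepsilon^2/100$. A term with $x\in S$ is at most $1+e^{\gamma v/2}\le2e^{\lambda/2}$, because $N\ge2$. The total is at most $\varepsilon^2/50+400e^{-\lambda/4}\le\varepsilon^2$, which proves the claim.

**What the server sees.** Now let $S$ contain each state independently with probability $\sigma$. Work under $\mathbb P_0$, and condition on the responses $y=(y_1,\dots,y_N)$ and the shared randomness. Let $G(x),\tilde G(x)\in\mathbb R^{Nm}$ be the concatenated vectors, and put $w(x)=w_y(G(x))$, so that $\pi\propto w$.

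Fix a string $a$, without conditioning on the protocol choosing it. Let $\hat\pi_a$ be the server's output when it receives $a$ and the models that $a$ specifies. Let $V_n$ be the span of $y_n$ and the $Q$ evidence vectors of client $n$. The space $V=V_1\times\dots\times V_N$ has dimension $D\le N(Q+1)$, and (10) gives $D\gamma^2\le\lambda/16$.

Let $\xi(x)\in\mathbb R^D$ be the projection of $\tilde G(x)$ onto $V$, in orthonormal coordinates. All models received by the server, and hence $\hat\pi_a$, are functions of $(\xi(x))_{x\in\mathcal X}$. The pairs $(\mathbf 1_{x\in S},G(x))$ are independent across states. The vector $\xi(x)$ is $\mathcal N(0,(1+\gamma)\mathrm{Id}_D)$ if $x\in S$, and $\mathcal N(0,\mathrm{Id}_D)$ otherwise. The log-likelihood ratio of these two laws is
$$\varphi(\xi)=\frac{\gamma\|\xi\|^2}{2(1+\gamma)}-\frac D2\log(1+\gamma).$$
Call $x$ *suspicious* if $\varphi(\xi(x))\ge7\lambda/8$. For suspicious $x$, Bayes' rule gives
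$$\mathbb P_0(x\notin S\mid\xi(x))\le\sigma^{-1}e^{-7\lambda/8}=e^{-\lambda/8}\le0.01. \tag{12}$$

Nevertheless, almost all the posterior mass lies on suspicious states outside $S$. To see this, take $x\notin S$ and tilt the law of $G(x)$ by $\tilde w_y$. It becomes $\mathcal N(sy,\mathrm{Id}_{Nm})$. Since $sy\in V$, the variable $\|\xi(x)\|^2$ is then noncentral $\chi^2$, with mean $D+Nv$ and variance $2D+4Nv$. Using $\log(1+\gamma)-\gamma/(1+\gamma)\le\gamma^2$, under the tilted law we get
$$\mathbb E\varphi\ge\frac\lambda{1+\gamma}-\frac{D\gamma^2}2\ge\frac{15\lambda}{16},\qquad\operatorname{Var}\varphi\le\frac{D\gamma^2}2+2\gamma\lambda\le\frac\lambda{16}.$$
By Chebyshev's inequality, $x$ fails to be suspicious with probability at most $16/\lambda$. Replacing $\tilde w_y$ by $w_y$ through (11) yields
$$\mathbb E_0\big[w(x)\mathbf 1\{x\in S\text{ or }x\text{ not suspicious}\}\big]\le\sigma+\frac{16}\lambda+\frac{\varepsilon^2}{100}\le0.01. \tag{13}$$

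**Removing the side bits.** Put $M=K^{1/8}$ and define
$$A_a=\sum_x\frac{\min(w(x),M)}K\,\mathbf 1\{x\in S\text{ or }x\text{ not suspicious}\},$$
$$B_a=\sum_x\min\left(\frac MK,\hat\pi_a(x)\right)\mathbf 1\{x\notin S,\ x\text{ suspicious}\}.$$
The sum $A_a$ has $K$ independent terms in $[0,M/K]$, and its mean is at most $0.01$ by (13). Conditionally on all the $\xi(x)$, the same is true of $B_a$, by (12). By Hoeffding's inequality, each sum exceeds $0.02$ with probability at most $\exp(-2\cdot10^{-4}K^{3/4})$. There are at most $2^{\sqrt K}$ strings, and always $A_a+B_a\le M+1$. A union bound gives, for $C$ large,
$$\mathbb E_0\max_a(A_a+B_a)\le0.05 .$$

Finally, let $\bar w=\frac1K\sum_xw(x)$ be the density of the true law of the data with respect to $\mathbb P_0$. However the protocol chooses its string,
$$\begin{aligned}
\mathbb E[1-\mathrm{TV}(\pi,\hat\pi)]&=\mathbb E_0\sum_x\min\left(\frac{w(x)}K,\ \bar w\,\hat\pi(x)\right)\\
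&\le\mathbb E_0\max_a(A_a+B_a)+\frac1K\sum_x\mathbb E_0(w(x)-M)_++\mathbb E_0|\bar w-1|\\
&\le0.05+\frac{e^{Nv}}M+\sqrt{\frac{e^{Nv}}K}\ \le\ 0.06 .
\end{aligned}$$
This is an average over $S$. By Markov's inequality, $|S|\le100\sigma K$ with probability at least $0.99$. Some such $S$ therefore has $\mathbb E\,\mathrm{TV}(\pi,\hat\pi)\ge1-0.06/0.99>0.9$, and its learner is $\varepsilon$-accurate. $\square$

## B. Related work

**GFlowNets.** The closest work is that of da Silva et al. (2024), from which we take the problem and the contrastive balance loss. Their bound on the influence of local failures applies to arbitrary rewards and assumes uniform trajectory-level accuracy. Theorem III.1 assumes a Bayesian model and only average accuracy. Theorem IV.1 shows that no analysis of a one-model rule could give the same conclusion. Garipov et al. (2023) and Yoon et al. (2026) study how to sample from compositions of given GFlowNets. We study which composition remains close to the posterior when its components are imperfect.

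**Distributed Bayesian inference.** Classical one-round methods combine Gaussian, kernel or flow approximations of the subposteriors (Scott et al., 2016; Neiswanger et al., 2014; Mesquita et al., 2019). De Souza et al. (2022) identify their failure modes and mitigate them through sample sharing and active learning. Fusion methods (Dai et al., 2023; Pagani et al., 2026) are exact or have controlled error, but they evaluate the true subposteriors or their derivatives while merging. Product Monte Carlo (Carlotti et al., 2026) uses only samples, and its rate depends on the overlap between the components. To our knowledge, no earlier method has an overlap-free polynomial guarantee from black-box local approximations.

**Simulation-based inference.** Products of learned posteriors also arise in compositional score modeling (Geffner et al., 2023), where Touron et al. (2025) bound the error of the composed score. Learned normalized likelihoods (Papamakarios et al., 2019) can be multiplied across independent observations directly. Lemma III.4 builds such a likelihood from an arbitrary posterior learner.

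**Contrastive estimation and proof techniques.** Each factor of (4) has the form of the InfoNCE classifier (van den Oord et al., 2018), and $\hat{\mathbb P}$ performs sampling-importance-resampling (Rubin, 1987). The idea of splitting a large density ratio into small ones is due to earlier work, including Rhodes et al. (2020). Sordoni et al. (2021) come closest: they apply the chain rule to progressively revealed views, with conditional negative samples, to estimate mutual information. Our additions are the use of this construction for aggregation, its stability under (2), the universal schedule, and the lower bound. The far-pair estimate in A.3 uses the square-root likelihood device of posterior consistency theory (Walker and Hjort, 2001). The Gaussian scale test in A.5 resembles the one used in query lower bounds for trace estimation (Wimmer et al., 2014).
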